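# Time–Mode Trade-Off for Multi-Modal Acoustic Particle Manipulation in One, Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal acoustic actuation moves many particles with a common field. This paper determines, up to logarithmic factors, how fast it can do so in an ideal cubic chamber of dimension $d\le3$. We consider $n$ identical, non-interacting point particles whose initial and target positions are well separated and lie away from the walls and symmetry planes. Suppose that the $N$ modes up to a given index per axis are available at bounded total energy, and that $N$ exceeds a constant independent of $n$. If the control must tolerate a polynomially small disturbance, the worst-case rearrangement time is $N^{-1/d}+nN^{-1-2/d}$, up to logarithmic factors. For $d=1$, where the particles keep their order, the same holds without a disturbance. Thus about $n^{d/(d+1)}$ modes are necessary and sufficient to rearrange all the particles in nearly the time needed to transport one.

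**Keywords:** Acoustic manipulation, Ensemble controllability, Minimum-time control

## I. Introduction

Acoustic standing waves can position cells and particles without contact. By combining several resonance modes, experiments have steered individual objects on Chladni plates and in microfluidic chips [1]–[3]. The designer of such a device needs to know how many modes a task requires and how long the task will take.

Wu, Perticarari and Baasch [4] formulated the one-dimensional problem as a nonlinear control system. They studied reachability between the equilibria of two particles as the number of modes grows. They also studied local controllability, meaning the ability to move instantaneously in every direction, which requires more than $dn$ modes. Their simulations in [5] suggest that a locally optimal controller needs a number of modes proportional to $n$, and they steer 60 particles in two dimensions with 600 modes. General results on ensembles of points [6], [7] use controls of both signs, whereas acoustic energies are nonnegative. None of these works quantifies the rearrangement time in terms of $n$ and $N$.

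This paper does so for identical particles in the ideal model, away from the walls and symmetry planes. There are two contributions:

- We construct exact steering controls for every number of modes above a constant independent of $n$. In particular, one fixed set of modes rearranges $n$ polynomially separated particles in two or three dimensions in time $O(n\log n)$.
- We show that, for well-separated configurations, the resulting dependence on both $n$ and $N$ is optimal up to logarithmic factors. For $d\ge2$ this lower bound concerns controls that tolerate a polynomially small disturbance.

The construction turns the wells of a high mode into independent processors. We contract each well onto its center, displace the centers slightly, and expand again. The displacements are so small that a separate one for each well costs almost no time, and the expansion amplifies them to full size.

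Several ingredients are borrowed. Amplifying a displacement by squeezing is used in quantum control [8]. Moving one point at a time is a standard device for neural ODEs [9]. We also use the three-shear factorization of a rotation [10] and routing by edge coloring [11]. The lower bounds use the variation of the logarithmic derivative, as in [12], and the metric entropy of analytic functions [13].

*Notations:* Distances are measured in the maximum norm $|\cdot|$, and $|\cdot|_2$ is the Euclidean norm. The coordinate vectors are $e_j$. For a $\mathbb Z^d$-periodic function, $\|W\|=\sum_k|\hat W(k)|$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the number of particles, their positions, or the number of modes.

## II. Modeling and Problem Formulation

### A. Acoustophoresis in a cubic chamber

The chamber is $[0,1]^d$, with $d\in\{1,2,3\}$ and rigid walls. The available modes are $u\in\{0,\dots,F\}^d\setminus\{0\}$, so there are $N=(F+1)^d-1$ of them. At equal energy, mode $u$ has pressure
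$$p_u=2^{|\operatorname{supp}u|/2}\prod_j\cos(\pi u_jx_j).$$
Its Gorkov potential is proportional to $\alpha p_u^2-\beta|\nabla p_u|_2^2/(\pi|u|_2)^2$, where $\alpha+\beta$ is the contrast factor [14]. We assume $\alpha+\beta>0$.

Put $\psi_u(x)=\prod_j\cos(2\pi u_jx_j)$, and let $u_R$ be $u$ with the entries outside $R$ set to zero. Expanding the squares and dividing by $\alpha+\beta$ gives the potential
$$U_u=\psi_u+\sum_{R\subsetneq\operatorname{supp}u}c_{u,R}\,\psi_{u_R},\qquad c_{u,R}=\frac{\alpha-\beta+2\beta|u_R|_2^2/|u|_2^2}{\alpha+\beta}.\tag{1}$$
We use only this triangular form and the boundedness of the $c_{u,R}$. Constants may depend on $d,\alpha,\beta$.

### B. Mathematical model for multi-particle systems

Let $f_u=-\nabla U_u/2\pi$. After scaling time, identical non-interacting particles obey
$$\dot x_i=\sum_u w_u(t)f_u(x_i)+\xi_i(t),\qquad w_u\ge0,\quad\sum_uw_u\le1,\tag{2}$$
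for $i=1,\dots,n$. We regard (2) as an equation on $\mathbb R^d$. The measurable function $w$ is the *control* and $\xi$ is a *disturbance*. The *flow* of a control is its endpoint map for one particle when $\xi=0$.

For $d=1$ we have $f_u=u\sin(2\pi ux)$, which is the model of [4]. In any dimension, the *axis modes* $ue_j$ act by this formula on coordinate $j$ alone. Every admissible velocity field is bounded by $CF$ and is $CF^2$-Lipschitz.

The planes $x_j=1/2$ are invariant, so we fix $0<a\le1/8$ and use the workspace
$$\Omega_a=[a,\tfrac12-a]^d.$$
A *configuration* is an $n$-tuple of distinct points of $\Omega_a$. For $d=1$ we require it to be increasing, since flows preserve order. It is *$\delta$-separated* if all mutual distances are at least $\delta$. Its *load* is the largest number of its points in a cube of side $1/F$.

### C. Main results

**Theorem 1.** *There are constants $F_0,C,A_0$, depending only on $d,a,\alpha,\beta$, with the following property. Let $F\ge F_0$ and $0<\delta\le1$. Let $x,y$ be $\delta$-separated configurations of load at most $\mu$, and put $Q=nF/\delta$. Then a control of duration at most*
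$$C\Big(\frac1F+\frac{\mu}{F^2}\Big)\log Q,$$
*which plays at most one mode at a time, steers $x$ exactly to $y$ when $\xi=0$. Under every disturbance bounded by $Q^{-A_0}$, the same control keeps the particles $Q^{-A_0}$-separated and brings each within $\delta/4$ of its target.*

Since we may take $\mu=n$, a fixed set of modes gives exact controllability between all configurations, for every $n$, in time $O(n\log(n/\delta))$.

For the converse, fix $0<\kappa\le1/32$ and let $\delta=\kappa n^{-1/d}$. Define $T_\eta(n,F)$ as the infimum of the times $T$ with the following property: for all $\delta$-separated configurations $x,y$, some control of duration at most $T$ brings each $x_i$ within $\delta/4$ of $y_i$ under every disturbance bounded by $\eta$.

**Theorem 2.** *Fix a sufficiently large constant $A$. For $F\ge F_0$ and $n\ge3$, put $\eta=(nF)^{-A}$ and $L=\log(nF)$. Then*
$$c\Big(\frac1F+\frac{n}{F^{d+2}L^{d}}\Big)\le T_\eta(n,F)\le CL\Big(\frac1F+\frac n{F^{d+2}}\Big),\tag{3}$$
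*where the constants may also depend on $\kappa$ and $A$. For $d=1$, moreover, $T_0(n,F)\ge c(1/F+n/F^3)$.*

**Remark 1.** A single particle needs time of order $1/F$ to cross the workspace. Up to powers of $L$, rearranging $n$ particles therefore takes longer by the factor
$$1+\frac{n}{N^{1+1/d}}.$$
The slowdown disappears at $N\approx n^{1/2}$, $n^{2/3}$ and $n^{3/4}$ in one, two and three dimensions. These numbers are far below the threshold for local controllability.

Sections III and IV prove Theorem 1. Section V proves Theorem 2.

## III. Local Actuation Analysis

The lemmas in this section hold for every $a$, with constants depending on $a$. We replace $a$ by a fixed fraction of it whenever a margin is needed. Throughout, $F$ exceeds a sufficiently large constant.

### A. Signed forces on a lattice

The first obstacle is that the weights are nonnegative. On a lattice in the workspace, this restriction can be removed at constant cost.

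**Lemma 1.** *There are $M_0,C$ with the following property. Let $M$ be an integer with $M_0\le M\le F/3$, and let $\theta\in\mathbb R^d$. Let $W$ be a real trigonometric polynomial with frequencies $|k|\le2M$. Then there are weights $w_u\ge0$, supported on $|u|\le3M$ and continuous in $(\theta,W)$, such that $\sum w_u\le C\|W\|$ and $\sum w_uU_u$ has the same gradient and Hessian as $W$ on $(\theta+M^{-1}\mathbb Z^d)\cap\Omega_a$.*

*Proof.* Write $V\sim V'$ when gradients and Hessians agree on this set. Define the submultiplicative norm
$$\|V\|_*=\sum_k|\hat V(k)|\prod_j(1+|k_j|/M)^2.$$
It is comparable to $\|\cdot\|$ on polynomials with frequencies at most $3M$.

*Step 1: aliasing.* We claim that every real smooth periodic $V$ satisfies $V\sim W'$ for a real $W'$ with frequencies at most $2M$ and $\|W'\|\le C_1\|V\|_*$.

In one variable, write $k=k_0+mM$ with $|k_0|\le M/2$. Let $\ell_{-1},\ell_0,\ell_1$ be the Lagrange polynomials for the nodes $-1,0,1$. The functions
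$$e^{2\pi ik(t-\theta)}\quad\text{and}\quad\sum_{l=-1}^1\ell_l(m)\,e^{2\pi i(k_0+lM)(t-\theta)}$$
have equal derivatives of orders $0,1,2$ on $\theta+\mathbb Z/M$, because interpolation is exact for quadratic polynomials in $m$. Also, $\sum_l|\ell_l(m)|\le C(1+|k|/M)^2$. Taking products over the coordinates, summing the Fourier series and taking the real part proves the claim.

*Step 2: two multipliers.* For an integer $q\ge1$, put
$$S_q(t)=\sin(2\pi t)\sum_{l<q}4^{-l}\binom{2l}{l}\cos^{2l}(2\pi t),\qquad D_q(t)=4^q\binom{2q}{q}^{-1}\cos^{2q}(\pi t)-1.$$
The polynomial $S_q$ is odd, has degree less than $2q$, and satisfies $\|S_q\|\le q$. The polynomial $D_q$ is even, has degree $q$ and nonnegative Fourier coefficients, and satisfies $\|D_q\|\le2q$.

On $I=[a/2,1/2-a/2]$, both $S_q-1$ and $D_q+1$ have $C^4$ norm at most $C\rho^q$ for some $\rho<1$. For $S_q$ this follows from the power series of $(1-z)^{-1/2}$.

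Fix a smooth periodic cutoff $\chi$, supported in $I$ modulo one and equal to one near $[a,1/2-a]$. If $E$ is either of the two error functions, then $\|\chi E\|_*\le C\rho^q$ and $E(x_j)V\sim(\chi E)(x_j)V$. So multiplying $V$ by $S_q(x_j)$ or by $-D_q(x_j)$ changes it, modulo $\sim$, by a function of $*$-norm at most $C\rho^q\|V\|_*$.

*Step 3: an approximate solution.* Expand $W$ in products of sines and cosines, and multiply each sine factor in $x_j$ by $S_q(x_j)$. This gives a linear combination of the $\psi_u$.

Now perform the following operations for $s=d,d-1,\dots,1$.

- Replace each term $\lambda\psi_u$ with $\lambda<0$ and $|\operatorname{supp}u|=s$ by $|\lambda|\psi_uD_q(x_j)$, for a fixed $j\in\operatorname{supp}u$. This is a nonnegative combination of functions $\psi_{u'}$ with $\operatorname{supp}u'\subset\operatorname{supp}u$.
- All terms of support size $s$ are now nonnegative. By (1), replace them with the corresponding $U_u$, plus terms of smaller support.

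Each round multiplies the sum of the absolute coefficients by at most $Cq$. All frequencies remain at most $2M+(d+2)q$, which is at most $3M$ if $M\ge(d+2)q$. Constants are equivalent to zero, so we obtain
$$W\sim\sum w_uU_u+V,\qquad w_u\ge0,\qquad \sum w_u\le Cq^{2d}\|W\|,\qquad\|V\|_*\le Cq^{2d}\rho^q\|W\|.$$

*Step 4: iteration.* Fix $q$ so that $\|V\|_*\le\|W\|/(2C_1)$, and put $M_0=(d+2)q$. By Step 1, $V\sim W'$ with $\|W'\|\le\|W\|/2$. Repeat the construction with $W'$ and sum the resulting geometric series. Each operation is continuous in $(\theta,W)$, and the series converges locally uniformly. ∎

### B. Gates

From now on, $Q$ is as in Theorem 1. A positive number is *moderate* if it lies between $Q^{-C}$ and $Q^C$. A *level* is an integer $M$ with $cF\le M\le F/3$.

A map $g$ is *fast* on a set $E$ if, for every $0<\epsilon\le1/Q$, some control of duration at most $CF^{-2}\log(1/\epsilon)$ has a flow within $\epsilon$ of $g$ on $E$. By Gronwall's inequality, such a flow is $\epsilon^{-C}$-Lipschitz.

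If $g$ is fast on $E$ and $g'$ is fast on $g(E)$, then $g'\circ g$ is fast on $E$. To see this, realize $g'$ to accuracy $\epsilon/2$ and $g$ to a sufficiently high power of $\epsilon$.

The *cells* of level $M$ and offset $\theta$ are the open cubes of side $1/M$ centered at the points $o\in\theta+M^{-1}\mathbb Z^d$. On the cell with center $o$ we use the coordinates
$$Y_j=\tan\pi M(x_j-o_j).$$
A *gate* is a map that acts on each cell by $Y\mapsto Y+b_o$, with an independent parameter $b_o\in\mathbb R^d$ for each cell. We always require $|b_o|\le Q^C$.

On each cell, a gate is a product of increasing maps with derivatives $(1+Y_j^2)/(1+(Y_j+b_{o,j})^2)$. It therefore preserves the cell and is bi-Lipschitz there with a moderate constant. Its inverse is a gate.

For $d=1$, gates extend to homeomorphisms of the line. Let $P_b$ be the gate with all parameters equal to $b$, and let $P'_b$ be the same gate with the offset shifted by $1/(2M)$. In the coordinate of $P_b$, the gate $P_b'$ is $Y\mapsto Y/(1-bY)$. Multiplying the corresponding $2\times2$ matrices gives
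$$P_{\tan(\omega/2)}\circ P'_{\sin\omega}\circ P_{\tan(\omega/2)}(x)=x+\frac{\omega}{\pi M},\qquad|\omega|\le\frac\pi2.\tag{4}$$
The matrix product gives this identity modulo $1/M$, and continuity in $\omega$ removes the ambiguity.

**Lemma 2.** *Let $r$ be moderate. Every gate is fast on the set of points of $\Omega_a$ at distance at least $r$ from the cell faces. For a given accuracy and a given bound on the parameters, the control has fixed duration and depends continuously, in $L^1$, on the parameters.*

*Proof.* First take $\theta_j=1/(2M)$ for all $j$. Consider points with $|Y|\le H$ and parameters with $|b_o|\le H$, where $H\ge1$. Write $\zeta=\pi M(x-o)$, and let $\lambda>0$ be small. We use four phases.

*Contract.* The axis mode $Me_j$ gives $\dot Y_j=-2\pi M^2Y_j$. Play each of these $d$ modes for time $t_0=\log(1/\lambda)/(2\pi M^2)$. A point with initial coordinate $Y$ now has
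$$\zeta=\lambda Y+O(\lambda^2H^2).$$

*Displace.* Let $\mathcal K(t)=|M^{-1}\sum_{l<M}e^{2\pi ilt}|^2$, with $l\ge0$. Apply Lemma 1 on $\Omega_{a/2}$ to
$$W=-\frac\lambda\pi\sum_{o\in\Omega_{a/2}}\sum_jb_{o,j}\sin\big(2\pi M(x_j-o_j)\big)\prod_l\mathcal K(x_l-o_l).$$
The kernel $\mathcal K$ equals one at zero and vanishes at the other multiples of $1/M$ modulo one. So the resulting velocity at $o$ is $\lambda Mb_o/\pi$.

The total weight is $O(\lambda HM^d)$, which is admissible for small $\lambda$. The Lipschitz constant is $O(\lambda HM^{d+2})$. After playing this mixture for time $M^{-2}$, we have
$$\zeta=\lambda(Y+b_o)+O(\lambda^2H^2M^d).$$

*Carry.* For each $j$ in turn, apply the one-dimensional Lemma 1 to $\mp\gamma\sin(2\pi M(x_j-\vartheta))$, where $\gamma$ is a small constant. This gives an admissible mixture of axis modes with velocity $\pm\gamma M$ and zero derivative on $\vartheta+\mathbb Z/M$.

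Let $\vartheta=1/(2M)\pm\gamma Mt$ for $0\le t\le1/(2\gamma M^2)$. The centers move exactly by $\pm1/(2M)$. Relative to the moving center, $|\dot\zeta_j|\le CM^2\zeta_j^2$, so $\zeta$ changes by $O(\lambda^2H^2)$.

*Expand.* The centers are now repelling equilibria of the modes $Me_j$. Playing each again for time $t_0$ multiplies $\tan\zeta_j$ by $1/\lambda$. Relative to the shifted center, the final coordinate is
$$Y+b_o+O(\lambda H^2M^d).$$

Choose $\lambda=c\epsilon/(H^2M^d)$. We have realized the gate, followed by the translation $\pm(1,\dots,1)/(2M)$, to accuracy $\epsilon$. The duration is $O(M^{-2}\log(MH/\epsilon))$. Taking $H$ moderate shows that this composite is fast on the stated set. Only the displacement phase depends on the parameters, and it does so continuously.

It remains to undo the translation and allow other offsets. Apply the one-dimensional construction to coordinate $j$, with $|b_o|\le1$ and $H=1/\epsilon$. The approximation holds outside the $\epsilon$-neighborhoods of the cell ends. Both the flow and the target map are increasing, and the latter has a bounded Lipschitz constant. Hence the error is $O(\epsilon)$ throughout the workspace.

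Taking $b_o=0$ shows that the translations $\pm e_j/(2M)$ are fast on all of $\Omega_a$. By composition, so are $P_b$ and $P_b'$ acting on coordinate $j$, for $|b|\le1$. By (4), so is every translation of size at most $1/(2M)$. Composing and conjugating with these translations proves the lemma. ∎

### C. Elementary steps

Given the positions of the particles, a *step* is a composition of at most five gates such that, before each gate, every particle is at a moderate distance from that gate's cell faces.

On a ball of moderate radius around each particle, a step is fast and is bi-Lipschitz with a moderate constant. We say that the step *touches* the particle unless it is a translation, possibly the identity, on such a ball. The inverse of a step is a step for the new positions.

**Lemma 3 (box move).** *Let $M\le F/12$ be a level and let $r$ be moderate. Let $B_\nu\subset\Omega_a$ be axis-parallel boxes lying within $1/(4M)$ of distinct points of a translate of $M^{-1}\mathbb Z^d$. Suppose that all particles, and given points $p_\nu,q_\nu\in B_\nu$, are at distance at least $r$ from the boundaries of the boxes.*

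*Then there is a step that sends each $p_\nu$ to $q_\nu$ and is the identity near every particle outside the boxes. It maps the particles in $B_\nu$ into $B_\nu$, by a product of increasing maps with moderate bi-Lipschitz constants. Only its middle gate depends on the $q_\nu$, and it does so continuously.*

*Proof.* Divide each cell into $4^d$ equal subcubes. Shift the lattice by at most $1/(8M)$ so that all particles are at distance at least $c/(nM)$ from the faces of these subcubes. This is possible because each particle excludes only an $O(c/n)$ fraction of the shifts. Each box still lies well inside its own cell.

Choose $B_\nu'\subset B_\nu$ by moving the faces inward by at most $r/2$. Define three gates, all with zero parameters in the cells not mentioned.

- The gate $g_1$ has level $M$ and sends the lower corner of $B'_\nu$ to the center of its cell. The image box lies in the upper half-size subcube and shares its lower corner.
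- The gate $g_2$ has level $2M$ and sends the upper corner of $g_1(B_\nu')$ to the center of that subcube. Then $g_2g_1(B'_\nu)$ is exactly a cell of level $4M$.
- The gate $g_3$ has level $4M$, acts on that cell, and sends $g_2g_1(p_\nu)$ to $g_2g_1(q_\nu)$.

All parameters are at most $Q^C$. The map $g_1^{-1}g_2^{-1}g_3g_2g_1$ has the required action.

It remains to keep the particles away from the faces. The freedom in $B_\nu'$ lets each component of the parameters of $g_1$, and then of $g_2$, vary in an interval of moderate length. For small $r'$, a given particle lands within $r'$ of a level-$4M$ face only for a set of values of measure at most $Q^Cr'$. With $r'$ moderate and small enough, all $n$ exceptional sets can be avoided. The remaining distances to faces are moderate because gates are bi-Lipschitz on their cells. ∎

**Lemma 4 (conveyor).** *Let $M$ be a level. Divide particles in $\Omega_a$ into a moving set and a resting set, at distance at least $2/M$ from each other. Then there is a step that translates the moving set by $\pm e_j/(2M)$, fixes the resting set, and touches no particle.*

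*Proof.* Use the three gates of (4) in coordinate $j$, with $\omega=\pm\pi/2$. Give them parameter $\pm e_j$ in the cells that currently contain a moving particle, and zero elsewhere. A moving particle stays within $1/(2M)$ of its starting point, so it never shares a cell with a resting one.

For each particle and coordinate, at most three offsets modulo $1/M$ would place the particle on a face of one of these gates. Choose the offset at distance at least $c/(nM)$ from all of them. The maps in (4) have bounded bi-Lipschitz constants, so the composition is a step. ∎

## IV. Global Steering Analysis

We will use the following *scheduling rule*. Suppose that certain particles each require a bounded number of box moves, all within $1/(8M)$ of the particle's position. Suppose also that a cube of side $1/F$ contains at most $m$ such particles.

Assign each particle to the nearest point of $(8M)^{-1}\mathbb Z^d$. This lattice is a union of $8^d$ translates of $M^{-1}\mathbb Z^d$. Treat the translates in turn, serving one particle per lattice point at a time. By Lemma 3, all the moves are completed in $O(m)$ steps.

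### A. From steps to exact controls

We may assume $\mu\le n$.

**Lemma 5.** *Suppose that a sequence of $O(\mu+F)$ steps takes $x$ to $y$ and touches each particle a bounded number of times. Suppose that after every step the particles lie in $\Omega_{a/2}$ and are moderately separated. Then the conclusions of Theorem 1 hold.*

*Proof.* Surround each $y_i$ by a box of half-side $\min(\delta/3,1/F)$. Append $O(\mu)$ steps that move $y_i$ to a variable point $z_i$ inside this box. Choose a moderate $r_1\le\delta/8$ so small that the lattices and outer gates chosen for $z=y$ remain valid whenever $|z-y|\le r_1$. The extended sequence ends at $z$ and depends continuously on $z$.

Realize every step to accuracy $\epsilon=Q^{-B}$, where the constant $B$ is chosen below. Each step takes time $O(BF^{-2}\log Q)$.

We may arrange that these controls play one mode at a time. Divide time into short intervals and, in each, play mode $u$ for time $\int w_u\,dt$. As the mesh tends to zero, the flows converge uniformly by the usual averaging estimate [15]. For a fixed mesh, continuity in $z$ is preserved.

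By Gronwall's inequality, a disturbance bounded by $\eta$ changes the outcome of one step by at most $Q^{CB}\eta$. Suppose this is at most $\epsilon$. As long as a particle remains in the balls on which the steps are realized, its error $E_s$ after $s$ steps satisfies
$$E_{s+1}\le\Lambda_sE_s+2\epsilon.$$
Here $\Lambda_s=1$ unless the step touches the particle, in which case $\Lambda_s\le Q^C$. Each particle is touched boundedly often, so $E_s\le Q^C\epsilon$ with an exponent $C$ independent of $B$. Fix $B$ so that this is less than $r_1$, the radii of the balls, and a quarter of the separations.

Within one step, a distance between particles can shrink by at most a factor $Q^{CB}$, apart from an additive error $Q^{CB}\eta$. Thus a sufficiently large $A_0$ gives both the error bound and the required separation at all times.

Let $\Phi(z)$ be the actual endpoint when $\xi=0$. It is continuous and satisfies $|\Phi(z)-z|\le r_1$. Hence $z\mapsto y+z-\Phi(z)$ maps the cube $|z-y|\le r_1$ into itself. Brouwer's theorem gives a point $z$ with $\Phi(z)=y$.

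Under a disturbance, the same control ends within $2r_1\le\delta/4$ of $y$. Its duration is $O((\mu+F)F^{-2}\log Q)$. ∎

It remains to construct the sequence of steps.

### B. Routing in two and three dimensions

**Lemma 6 (relocation).** *Let $d\ge2$ and let $D\ge1$ be a constant. Suppose that particle $i$ must move from $p_i$ to $q_i$ in the workspace, where $|p_i-q_i|\le D/F$. Suppose that the sets $\{p_i,q_i\}$ are at mutual distances at least a moderate $r$, and that each cube of side $1/F$ contains at most $m$ points $p_i$ with $p_i\ne q_i$.*

*Then $O(m)$ steps perform the move and keep the particles moderately separated. They touch each moving particle at most $d+2$ times and touch no other particle.*

*Proof.* Assume $r\le1/F$ and put $r'=r/(100n)$. For a particle moving from $p$ to $q$, choose $p'$ and $q'$ within $r/4$ of these points. Require every coordinate of $p'$ and $q'$ to differ by at least $3r'$ from the corresponding coordinate of all the $p_i$ and $q_i$. This is possible because the excluded values have measure at most $12nr'<r/2$.

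Move from $p$ to $p'$, then to $q'$ one coordinate at a time, and finally to $q$. For each leg, use the bounding box of its endpoints, enlarged by $r'$.

The first and last boxes avoid the other particles by the separation assumption. Along each middle leg, some coordinate stays equal to a coordinate of $p'$ or $q'$, since $d\ge2$. That box therefore avoids the initial and final positions of the other particles by at least $2r'$. Apply the scheduling rule at level $\lfloor F/(16D)\rfloor$. ∎

*Proof of Theorem 1 for $d\ge2$.* Put $M=\lfloor F/12\rfloor$ and $\sigma=8/M$. The *stations* are the points of $\sigma\mathbb Z^d$ within distance $\sigma$ of $\Omega_a$. They form a cubic array with $m$ stations per side, where $cF\le m\le CF$.

*Parking.* Choose $s_1,\dots,s_n\in[0,1/M]$ successively. Require $s_i+(\sigma/2)\mathbb Z$ to be at distance at least $1/(8nM)$ from the earlier $s_l$ and from the first coordinates of all the $x_l$ and $y_l$. The excluded values have measure less than $1/M$.

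Particle $i$ is *parked* at station $o$ if it is at $o+s_ie_1$. The choice of the $s_i$ ensures the separation hypothesis in every use of Lemma 6 below. In $O(\mu)$ steps, park each particle of $x$ at its nearest station. Do the same for $y$.

We now transform the two parked configurations into a common one. Inverting the steps applied to $y$ then completes the sequence. For $j=1,\dots,d$ in turn, we make the $j$-th station coordinate of each particle agree in the two configurations.

*Choosing destinations.* Suppose there are at most $\nu$ particles per station in each configuration. Form a bipartite multigraph on two copies of the stations, with one edge per particle joining its two current stations. Split each vertex into at most $R=\lceil\nu/m\rceil$ vertices of degree at most $m$.

König's theorem [16] states that the edges of a bipartite multigraph of maximum degree at most $m$ can be colored with $m$ colors so that edges sharing a vertex have different colors. Thus each color occurs at most $R$ times at each station.

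Use the color of a particle as its new $j$-th station coordinate in both configurations. At most $R$ particles then travel between any ordered pair of stations, and the new occupancy is at most $mR\le\nu+m$. Throughout the $d$ rounds, we therefore have $\nu=O(\mu+F)$ and $R=O(1+\mu/F)$.

*Moving.* Choose $l\ne j$. Relocate by $(\sigma/2)e_l$ all particles that must travel in the direction $+e_j$. This takes $O(\nu)$ steps and places them on lanes at distance at least $3/M$ from all parked particles. Then repeat the following operations at most $m$ times.

1. Translate all particles on the lanes by $\sigma e_j$, using 16 conveyor steps.
2. Park the particles that have reached their destination.

The particles arriving at a given station at a given time all come from one station, so there are at most $R$ of them. The second operation therefore takes $O(R)$ steps. Treat the direction $-e_j$ in the same way.

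The total number of steps is $O(\nu+m(1+R))=O(\mu+F)$. Each particle is relocated a bounded number of times, and conveyor steps touch none. Lemma 5 applies. ∎

### C. Routing in one dimension

Here there are no lanes, so we transport ordered packets instead.

*Proof of Theorem 1 for $d=1$.* Put $M=\lfloor F/12\rfloor$, $\sigma=4/M$, $h=1/(12M)$ and $\ell=D/F$, where $D$ is a large constant.

Divide the indices into *packets*, defined as the maximal runs on which both $\lfloor x_i/\ell\rfloor$ and $\lfloor y_i/\ell\rfloor$ are constant. There are $m\le1/\ell+3$ packets, each with $O(\mu)$ particles. Number them from left to right. Choose $D$, and then $F_0$, so that $(m+3)\sigma\le a/4$. This keeps all positions below inside $\Omega_{a/2}$.

*Spreading.* Let $v_k$ be the leftmost point of packet $k$ in $x$. Let $t_k$ be the least point of $\sigma\mathbb Z$ that is not to the left of any of its points. For $k=m,m-1,\dots,1$, perform two operations.

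1. Use one box move on $(v_k-\min(\delta/2,1/F),\ t_k+\sigma)$ to send $v_k$ to $t_k+\sigma-h$. By monotonicity, the whole packet lands in $[t_k+\sigma-h,\ t_k+\sigma)$.
2. Translate packets $k,\dots,m$ to the right by $\sigma$, using eight conveyor steps.

The box has length $O(1/F)$, so Lemma 3 applies at a suitable level. The packets already treated lie at or beyond $t_k+2\sigma-h$, so they stay clear of the box. In the second operation, the moving and resting sets are at least $\sigma-h\ge2/M$ apart.

After $O(F)$ steps, packet $k$ lies in $[p_k-h,p_k)$, where $p_k=t_k+(k+1)\sigma$. The points $p_k$ belong to $\sigma\mathbb Z$ and are at least $\sigma$ apart. Each particle has been touched once, so the gaps are still moderate.

Apply the same procedure to $y$, with the right end of each box and its destination point shifted by $2h$. Its packet $k$ ends in $[p_k'+h,p_k'+2h)$, where the $p'_k\in\sigma\mathbb Z$ are also at least $\sigma$ apart.

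*Aligning.* Convey the packets of $x$ from $p_k$ to $p'_k$. First move all those that must go right, stopping each on arrival, and then those that must go left. After a displacement $t$ in the first phase, the positions are
$$\min\big(p_k+t,\ \max(p_k,p'_k)\big).$$
Termwise minima and maxima of increasing sequences with gaps at least $\sigma$ again have gaps at least $\sigma$. The second phase is analogous. Thus Lemma 4 applies throughout, and $O(F)$ steps suffice.

*Matching.* In every packet simultaneously, move the particles from $[p_k'-h,p_k')$ to their prescribed positions in $[p_k'+h,p_k'+2h)$, rightmost particle first. For each move, use the interval between the two positions, enlarged by the smaller of $h$ and half the minimum gap in the two configurations.

This interval contains no other particle and lies within $3h=1/(4M)$ of $p'_k$. So Lemma 3 completes the matching in $O(\mu)$ steps.

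Finally, invert the spreading of $y$. The whole sequence has $O(\mu+F)$ steps and touches each particle at most three times. Lemma 5 applies. ∎

## V. Lower Bound Analysis

We now prove Theorem 2, with $\delta=\kappa n^{-1/d}$. A $\delta$-separated configuration has load at most $(1+1/(F\delta))^d\le C(1+n/F^d)$, and $Q\le(nF)^C$. The upper bound in (3) therefore follows from Theorem 1 when $A$ is large enough.

### A. Transport

An $n$-point subset of a cubic grid with spacing $\delta$ fits in a cube of side $\kappa$. Place $x$ and $y$ in opposite corners of the workspace. Every particle must travel a distance at least $1/8$, at speed at most $CF$. Hence
$$T_0(n,F)\ge c/F.\tag{5}$$

### B. Distortion in one dimension

Let $\xi=0$, and write $\Delta_i=x_{i+1}-x_i$ and $s_i=\log(\Delta_{i+1}/\Delta_i)$. If $v$ is the current velocity field, the mean value theorem gives $\frac d{dt}\log\Delta_i=v'(\zeta_i)$ for some $\zeta_i\in(x_i,x_{i+1})$. These points are increasing, so
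$$\sum_{i=1}^{n-2}|\dot s_i|\le\int_0^{1/2}|v''(x)|\,dx\le4\pi F^3.$$

Take $h=1/(4n)$, $x_i=a+(i-\frac12)h$ and $y_i=x_i+(-1)^ih/4$. Both configurations are $\delta$-separated, because $\delta\le h/8$.

Initially, every $s_i$ is zero. In any configuration within $\delta/4$ of $y$, the gaps are alternately at least $23h/16$ and at most $9h/16$. Thus every $|s_i|$ exceeds $\log2$, and
$$T_0(n,F)\ge\frac{(n-2)\log2}{4\pi F^3}.$$
Together with (5) and $T_\eta\ge T_0$, this proves Theorem 2 for $d=1$.

### C. Counting outcomes in two and three dimensions

Put $\tau=c_0F^{-2}$ and $\epsilon=\min(\delta/10,\ c_1\eta F^{-2})$, with small constants $c_0$ and $c_1$. Then $\log(1/\epsilon)=O(L)$.

*A finite set of flows.* Every admissible field is bounded by $CF$ on the complex strip $|\operatorname{Im}z|\le2/F$. For small $c_0$, any flow $\Phi$ of duration at most $\tau$ is therefore holomorphic on $|\operatorname{Im}z|\le1/F$. There, $\Phi-\mathrm{id}$ is periodic and bounded by one. Its Fourier coefficients are consequently bounded by $\exp(-2\pi\sum_j|k_j|/F)$.

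To determine $\Phi$ within $\epsilon$ on $\mathbb R^d$, it suffices to give the $O(F^dL^d)$ coefficients with $|k|\le CFL$, each to $O(L)$ bits. So there is a set $\mathcal G$ of maps, containing the identity, that approximates every such flow within $\epsilon$ and satisfies
$$\log\#\mathcal G\le CF^dL^{d+1}.\tag{6}$$

*A disturbance that rounds the control.* Fix an initial configuration $x$ and a control of duration at most $T$. We construct a disturbed trajectory $z(t)$ and reference states $\hat z^k$, starting from $z(0)=\hat z^0=x$.

Suppose $|z(k\tau)-\hat z^k|\le\epsilon$. Let $\bar z(t)$ be the undisturbed trajectory that starts from $\hat z^k$ at time $k\tau$. On $[k\tau,(k+1)\tau]$, set
$$z(t)=\bar z(t)+(k+1-t/\tau)\big(z(k\tau)-\hat z^k\big).$$
This solves (2) with $|\xi|\le CF^2\epsilon+\epsilon/\tau$, which is at most $\eta$ for small $c_1$.

Choose $G_k\in\mathcal G$ within $\epsilon$ of the flow on this interval, and let $\hat z^{k+1}$ be the result of applying $G_k$ to each particle of $\hat z^k$. Since $z((k+1)\tau)=\bar z((k+1)\tau)$, the induction continues.

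Allowing for an incomplete last interval, the final state is within $2\epsilon$ of the image of $x$ under a word of length $J=\lceil T/\tau\rceil$ in $\mathcal G$.

*Counting.* Let $T>T_\eta(n,F)$, and take as targets all $n!$ permutations of a $\delta$-separated configuration $x$. Distinct targets are at distance at least $\delta$. Since $2(\delta/4+2\epsilon)<\delta$, they require distinct words. Hence $n!\le(\#\mathcal G)^J$.

By (5), $J\le CTF^2$. Combining this with (6) gives
$$T\ge c\,\frac{n\log n}{F^{d+2}L^{d+1}}.$$
If $n\ge F$, then $\log n\ge L/2$, and together with (5) this gives the lower bound in (3). If $n<F$, that bound follows from (5) alone. This completes the proof of Theorem 2. ∎

**Remark 2.** The disturbance just constructed depends only on past values of the control. The same lower bound therefore holds for a controller that measures all positions exactly at its sampling times. Such feedback can improve on the open-loop controls of Theorem 1 by at most a power of $L$ in the worst case.

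## VI. Conclusion

For identical, well-separated particles away from the walls and symmetry planes of an ideal chamber, this study determines the trade-off between the number of modes and the rearrangement time, up to logarithmic factors. The two terms in (3) have direct meanings. Crossing the chamber takes time $1/F$, and each of about $F^d$ wells can process one particle in time about $F^{-2}$.

The results have three limitations. First, for $d\ge2$ the lower bound uses a polynomially small disturbance, and we do not determine the disturbance-free minimum time. Second, the constants are not optimized and a logarithmic gap remains. Third, the construction temporarily compresses particles to polynomially small distances, so finite particle size, interactions and Brownian motion fall outside the analysis. Finding the trade-off under these effects is the natural next problem.
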